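\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.5cm,right=3cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\gr}{\operatorname{gr}}

\begin{document}

\title{The Limits of Explicit SIR Solutions under Lockdown Schedules:
  Rigidity of SIR-NC and an Order Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The non-population conserving SIR model (SIR-NC), with incidence
  $SI/(S+I)$, is solved by one formula with two nested integrals for
  every schedule of infection and removal rates. We determine how far
  this extends. Let the incidence $f(S,I)$ be positive, real analytic
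  and at most a constant times $\min(S,I)$. Let the rates switch among
  finitely many regimes, two of which are not proportional. We show
  that a formula built from smooth functions and finitely many nested
  integrals, valid for all schedules, exists only if $f$ is a multiple
  of $SI/(S+I)$. If $f/I$ has a limit as $I\downarrow0$, this remains
  true when the formula may also solve finitely many linear systems of
  differential equations. In particular, the classical SIR model has
  no such solution.

  We then consider SIR-NC communities whose lockdown levels are chosen
  independently. A formula exists exactly when the graph of
  cross-infections has no directed cycle. For two communities coupled
  with strength $\ep$, we find the best accuracy of formulas that are
  smooth in $\ep$ and have $d\geq2$ levels of integration. The optimal
  error order is $\ep^{2^{d-1}}$ for the infected fractions and
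  $\ep^{2^{d-1}-1}$ for the numbers of susceptible and infected.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
\label{sec:background}

The SIR model of Kermack and McKendrick \cite{KM} and many of its
descendants have the form
\begin{equation}
  \dot S = -\lambda(t) f(S,I), \qquad
  \dot I = \lambda(t) f(S,I)-\gamma(t) I .
  \label{eq:model}
\end{equation}
Here $S$ and $I$ count the susceptible and the infected, and $f$ is the
incidence function. Lockdowns change the infection rate $\lambda$, and
testing changes the removal rate $\gamma$. The classical choice is
$f=SI/N$ with $N$ constant.

Borkar and Manjunath \cite{BM} study $f=SI/(S+I)$, which they call
SIR-NC. With $z=\log(I/S)$, its solution is
\begin{equation}
  z(t)=z(0)+\int_0^t(\lambda-\gamma)\,ds,\quad
  S(t)=S(0)\exp\Big(-\int_0^t\frac{\lambda\,ds}{1+e^{-z}}\Big),\quad
  I=Se^{z}.
  \label{eq:NC}
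\end{equation}
The constant rate case is due to Gleissner \cite{Gleissner}, and the
time-dependent case also appears in \cite{BST,BBG}. For control, the
attraction of \eqref{eq:NC} is that one expression covers every
schedule of interventions. The drawback is that SIR-NC has no herd
immunity \cite{BBG}: a small infection grows at rate $\lambda-\gamma$
however few susceptibles remain. In \cite{BM} the solution is extended
to imported infections. For two communities coupled with strength
$\ep$, an approximation with error $O(\ep^2)$ is given instead.

Less is available for the classical model. There are exact parametric
solutions for constant rates \cite{HLM} and for a constant ratio
$\gamma/\lambda$ \cite{KS}, and approximations for general rates
\cite{SK}. Lie algebraic methods solve some time-dependent SIS models
\cite{CFH}. On the negative side, Prodanov \cite{Prodanov} treats the
non-elementary nature of the SIR solution, and Yagasaki \cite{Yagasaki}
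proves a nonintegrability theorem for SEIR. Each of these concerns one
model, constant rates and a specified class of functions. They leave
open whether a better incidence function, or a richer stock of special
functions, would give an analogue of \eqref{eq:NC}.

We answer this question. Section~\ref{sec:explicit} defines a broad
class of formulas. Section~\ref{sec:single} shows that SIR-NC is the
only model solvable by nested integrals for all schedules, among those
with positive analytic incidence and bounded per capita infection
rates. It also finds what is gained by allowing linear differential
equations, and what nested integrals can solve once the bound is
dropped. Section~\ref{sec:variations} treats communities with
independent lockdowns. It identifies the solvable networks, and gives
matching upper and lower bounds for approximations that are smooth in
the coupling. With three levels of integration, the $O(\ep^2)$ error of
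\cite{BM} for $S$ and $I$ can be improved to $O(\ep^3)$, and no
further.

The link between cascades of integrators and solvable Lie algebras is
classical \cite{WN,Krener77}. The closest recent work is by Heo et al.\
\cite{Heo}, on sequence models. They show that $k$ commuting layers
have derived length at most $k$ and can approximate a linear system to
order $2^k$, and they bound the error of a single layer from below. The
doubling of the order goes back to Fer \cite{Fer}. We use these ideas.
Our contributions are the classifications, the obstruction to formulas
that use linear equations, and the exact order at every depth.

\subsection{Explicit solutions for all schedules}
\label{sec:explicit}

Let $U$ be a finite set of regimes. A \emph{schedule} is a piecewise
constant map $u:[0,T]\to U$ with finitely many switches. Consider a
model $\dot x=F_{u(t)}(x)$ with a fixed initial state $x_0$.

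A \emph{cascade of depth $d$} consists of vectors $w_1,\dots,w_d$, of
any finite dimensions and with fixed initial values, that evolve as
\begin{equation}
  \dot w_j=A_j(u,t,w_1,\dots,w_{j-1})\,w_j+b_j(u,t,w_1,\dots,w_{j-1}).
  \label{eq:cascade}
\end{equation}
For each $u$, the matrices $A_j$ and vectors $b_j$ are $C^\infty$ on
open sets containing the trajectories. If all $A_j$ vanish, each $w_j$
is an integral of earlier quantities, and we speak of a
\emph{quadrature formula}. The cascade \emph{solves} the model if there
are $T>0$ and a function $H$ such that
\[
  x(t)=H(t,w(t))\qquad\text{for every schedule and every } t\le T .
\]
No regularity is required of $H$, and everything may depend on $x_0$.

Thus \eqref{eq:NC} is a quadrature formula of depth two. The definition
admits arbitrary smooth special functions and implicit or parametric
representations. General cascades also admit time-ordered matrix
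exponentials, and hence Riccati equations. The essential restriction is
that one finite formula must serve all schedules.

The obstruction we use is algebraic. Let $\W=\CC[x]\pa_x$ be the Lie
algebra of polynomial vector fields on the line. It is simple, and its
basis $e_k=x^{k+1}\pa_x$, $k\ge-1$, satisfies
$[e_j,e_k]=(k-j)e_{j+k}$. Call a Lie algebra \emph{tame} if it
satisfies a multilinear Lie identity that fails in $\W$. Solvable
algebras are tame. Tameness passes to subalgebras, quotients and
complexifications.

\begin{lemma}
  \label{lem:tame}
  Let the fields $F_u$ be real analytic on a connected open subset of
  $\R^n$ and span $\R^n$ at each point. If a cascade solves the model,
  the Lie algebra $L$ generated by the $F_u$ is tame. If a quadrature
  formula solves it, $L$ is solvable.
\end{lemma}

The proof uses the maximal rank argument of accessibility theory
\cite{Krener74} and alternating identities of Capelli type
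\cite{Razmyslov}.

\begin{proof}
  Let $V_u$ be the field on $(t,w)$-space given by $\dot t=1$ and
  \eqref{eq:cascade}, and let $\mathfrak c$ be the Lie algebra these
  fields generate. We first show that $L$ is a quotient of
  $\mathfrak c$.

  Run a finite sequence of regimes for durations $\tau_i>0$ with sum
  less than $T$. The end points $\Gamma(\tau)$ of the cascade and
  $\Xi(\tau)$ of the model are smooth in $\tau$, and
  $\Xi=H\circ\Gamma$. Choose the sequence and $\tau$ to maximize the
  rank $r$ of $d\Gamma$. Then $\Gamma$ embeds a small $r$-dimensional
  slice $\Sigma$ through $\tau$ onto a manifold $\Sigma'$. Each $V_u$ is
  tangent to $\Sigma'$, since otherwise appending $u$ for a short time
  would raise the rank. The map
  $\pi=H|_{\Sigma'}=\Xi\circ(\Gamma|_\Sigma)^{-1}$ is smooth. Appending
  $u$ for a time $s\downarrow0$ shows that $d\pi(V_u)=F_u$, so $\pi$ is
  a submersion. Every Lie relation among the $V_u$ therefore holds among
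  the $F_u$ on an open set, and by analyticity everywhere.

  Brackets preserve the triangular form \eqref{eq:cascade}. Let
  $\mathfrak c_j$, $0\le j\le d$, be the ideal of fields in
  $\mathfrak c$ that annihilate $t,w_1,\dots,w_j$. Then
  $\mathfrak c/\mathfrak c_0$ is abelian and $\mathfrak c_d=0$. Also
  $\mathfrak c_{j-1}/\mathfrak c_j$ embeds in
  $R_j\otimes\mathfrak a_j$, where $R_j$ is the ring of smooth functions
  of $(t,w_1,\dots,w_{j-1})$ and $\mathfrak a_j$ is the algebra of
  affine fields in $w_j$. For a quadrature formula only translations
  occur. All the quotients are then abelian, and $\mathfrak c$ is
  solvable.

  In general, fix $m>\max_j\dim\mathfrak a_j$ with $m\ge2$. A
  multilinear Lie polynomial that alternates in $m$ of its variables
  vanishes on all these quotients, by $R_j$-multilinearity. We construct
  one that does not vanish on $\W$. Put $n_0=m+1$ and $n_j=n_{j-1}+j$.
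  Let $q_j$ be a polynomial equal to $1$ at $n_j$ and $0$ at the other
  integers of $[0,n_m]$. In the sum over permutations
  \[
    \sum_{\rho}\operatorname{sgn}(\rho)\;
    q_m(\ad e_0)\,\ad e_{\rho(m)}\cdots
    q_1(\ad e_0)\,\ad e_{\rho(1)}\;e_{n_0},
  \]
  only the identity contributes, and it gives
  $\prod_j(n_{j-1}-j)\,e_{n_m}\neq0$. So the sum stays nonzero for some
  choice of monomials in place of the $q_j$. Replace
  $e_1,\dots,e_m,e_{n_0}$ and each occurrence of $e_0$ by distinct
  variables. This gives the required polynomial $P$.

  The values of $P$ span a nonzero ideal of $\W$, hence all of $\W$.
  Set $P_1=P$ and $P_{j+1}=P(P_j,\dots,P_j)$, with disjoint variables in
  the copies. By induction the values of each $P_j$ span $\W$, while
  $P_{j+1}$ maps $\mathfrak c$ into $\mathfrak c_j$. Thus $P_{d+1}$
  vanishes on $\mathfrak c$ but not on $\W$.
\end{proof}

\section{Analysis of a Single Community}
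\label{sec:single}

\subsection{The classification and its implications}

Let $D=\{S>0,\ I>0,\ S+I<\bar N\}$ with $0<\bar N\le\infty$. Throughout
this section $f$ is positive and real analytic on $D$, and the initial
state is any point of $D$. The regimes are pairs $(\lambda,\gamma)$, and
at least two of them are not proportional. For example, $\gamma>0$ may
be fixed while $\lambda$ switches between two levels. This assumption
is needed: if $\gamma/\lambda$ is constant, the state is a function of
$\int_0^t\lambda$ for every $f$.

\begin{theorem}
  \label{thm:unique}
  Suppose that $f\le C\min(S,I)$ on $D$ for some constant $C$.
  \begin{enumerate}
  \item[(a)] A quadrature formula solves \eqref{eq:model} if and only
    if $f=\alpha SI/(S+I)$ for some $\alpha>0$.
  \item[(b)] A cascade solves \eqref{eq:model} if and only if
    \begin{equation}
      f=\frac{SI}{S+I}\Big(\alpha+\beta\cos\big(k\log(I/S)+\phi\big)\Big)
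      \label{eq:periodic}
    \end{equation}
    for real constants with $\alpha>|\beta|$ and $k\ne0$.
  \end{enumerate}
  In particular, if $f(S,I)/I$ has a limit as $I\downarrow0$ for one
  value of $S$, a cascade solves \eqref{eq:model} only when
  $f=\alpha SI/(S+I)$.
\end{theorem}

The bound says that the infection rates per susceptible and per infected
are bounded. The limit is what is needed to define a reproduction
number. Under these two conditions, explicit solvability forces the
reproduction number to be independent of $S$. The absence of herd
immunity in SIR-NC therefore cannot be repaired within this class.

As an example, suppose that a fraction $\theta$ of the removed survive
and go on mixing in a population of initial size $N$. Then
\[
  f=\frac{SI}{S+I+\theta(N-S-I)} .
\]
This is SIR-NC for $\theta=0$ and classical SIR for $\theta=1$. Taking
$\bar N=2N$, we see that no cascade solves it for any
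$\theta\in(0,1]$. The same holds for $SI/(1+aI)$ with $a>0$, and for
$SI/(S+pI)$ with $p>0$, $p\ne1$. The last example shows that
homogeneity alone does not explain \eqref{eq:NC}.

For quadratures we can also remove the bound on $f$.

\begin{theorem}
  \label{thm:list}
  If a quadrature formula solves \eqref{eq:model}, then $f$ has one of
  the forms
  \begin{equation}
    f=f(S),\qquad f=I\,\psi(\log I),\qquad
    f=\frac{(S+c)I}{S+c+I}\,\psi\Big(\log\frac{I}{|S+c|}\Big),
    \label{eq:list}
  \end{equation}
  where $\psi(z)=\alpha+\beta e^{kz}$ or $\psi(z)=\alpha+\beta z$, and
  all constants are real. The third form is understood locally, off the
  lines $S+c=0$ and $S+c+I=0$. Conversely, each form is solved by a
  quadrature formula, provided in the third case that the initial state
  is off these lines.
\end{theorem}

\subsection{Proof of Theorems~\ref{thm:unique} and~\ref{thm:list}}

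Let
\[
  X=f\,(\pa_I-\pa_S),\qquad Y=I\pa_I .
\]
The fields of the model are $\lambda X-\gamma Y$. They span the plane at
each point and generate the same Lie algebra as $X$ and $Y$. Let $L$ be
its complexification. We regard $L$ also as an algebra of holomorphic
fields on a small ball in $\CC^2$ around a point of $D$, on which $X$
and $Y$ are independent. Restriction to a smaller ball, not necessarily
concentric, does not change $L$.

For an algebra of holomorphic fields and a point $p$, let $\gr_pL$ be
the span of the lowest order homogeneous Taylor terms of its elements
at $p$. It is a Lie algebra, of the same dimension if that is finite.
If $L$ is infinite dimensional, $\gr_pL$ has elements of arbitrarily
high degree. Taking lowest order terms shows that $\gr_pL$ inherits
every multilinear identity of $L$.

The next lemma adapts part of Lie's classification of transformation
groups of the line and the plane \cite{Lie}.

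\begin{lemma}
  \label{lem:foliation}
  \begin{enumerate}
  \item[(a)] A tame algebra of holomorphic vector fields on a disc has
    dimension at most three, and at most two if it is solvable.
  \item[(b)] Suppose $L$ is solvable, or is tame and infinite
    dimensional. Then on some ball there is a holomorphic function $z$
    with $dz\neq0$ such that $Zz$ is a function of $z$ for all $Z\in L$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Take a point where some field is nonzero. The graded algebra
  contains $e_{-1}$, so it is spanned by an initial segment of
  $e_{-1},e_0,e_1,\dots$. If it contains $e_2$, it equals $\W$. If it
  has dimension three, it is $\mathfrak{sl}_2$, which is not solvable.

  (b) Let $\mathcal M$ be the field of meromorphic functions on the
  ball. Consider the operators $\sum_i\varphi_i\ad Z_i$ on meromorphic
  vector fields, with $\varphi_i\in\mathcal M$ and $Z_i\in L$. They are
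  closed under commutators. Such an operator is $\mathcal M$-linear
  exactly when $\sum_i\varphi_iZ_i=0$, and it is then the matrix
  $-\sum_i\varphi_iDZ_i$. The $\mathcal M$-linear operators form a
  subalgebra of $\mathfrak{gl}_2(\mathcal M)$. Their traceless parts
  form a subalgebra $\mathfrak s$ of $\mathfrak{sl}_2(\mathcal M)$. Both
  are normalized by every $\ad Z$.

  Suppose $\dim_{\mathcal M}\mathfrak s=3$. At a generic point $p$, the
  corresponding fields $\sum_i\varphi_i(p)Z_i\in L$ vanish, and the
  traceless parts of their linearizations span $\mathfrak{sl}_2(\CC)$.
  Taking commutators, $\gr_pL$ contains $\mathfrak{sl}_2(\CC)$, so $L$
  is not solvable. In coordinates $(x,y)$ centered at $p$, it also
  contains $\pa_x$ and $\pa_y$. Let $L$ be infinite dimensional. Then for
  arbitrarily large $k$ the fields of degree $k+1$ in $\gr_pL$ form a
  nonzero $\mathfrak{sl}_2$-module. This module has a nonzero element
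  commuting with $x\pa_y$, which must be of the form
  \[
    a\,x^{k+1}\pa_y+b\,x^k(x\pa_x+y\pa_y).
  \]
  Bracket it with $\pa_y$ if $b\ne0$, and with $\pa_x$ otherwise. We get
  $x^k\pa_y\in\gr_pL$, and further brackets with $\pa_x$ give this for
  all $k\ge0$. Repeated brackets with $y\pa_x$ now give the Hamiltonian
  fields of all monomials. Their span contains
  \begin{equation}
    \{\,q(x)\pa_x-yq'(x)\pa_y : q\in\CC[x]\,\}\cong\W ,
    \label{eq:witt}
  \end{equation}
  so $L$ is not tame. Under either hypothesis, then,
  $\dim\mathfrak s\le2$.

  If $\dim\mathfrak s$ is one or two, then $\mathfrak s$ or
  $[\mathfrak s,\mathfrak s]$ is spanned by a single matrix $B\neq0$.
  Hence $[\ad Z,B]\in\mathcal MB$ for all $Z\in L$. If $B^2=0$, the
  kernel of $B$ is an $L$-invariant line field. Otherwise shrink the
  ball and rescale so that $B^2=1$. This forces $[\ad Z,B]=0$, and
  either eigenline of $B$ is invariant.

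  If $\mathfrak s=0$, define a connection by $\nabla_X=\ad X$ and
  $\nabla_Y=\ad Y$. Its curvature $\ad[X,Y]-\nabla_{[X,Y]}$ is one of
  the $\mathcal M$-linear operators above, so it is scalar. The induced
  connection on lines is flat, and Frobenius' theorem gives a parallel
  line field. It is invariant under $X$ and $Y$, hence under $L$.

  In each case, let the nonvanishing field $v$ span the invariant line
  field on a smaller ball, and choose $z$ with $vz=0$ and $dz\ne0$. Then
  $v(Zz)=-[Z,v]z=0$, as required.
\end{proof}

\begin{lemma}
  \label{lem:forms}
  Suppose $L$ is tame and has a function $z$ as in
  Lemma~\ref{lem:foliation}(b). Then $f$ has one of the forms
  \eqref{eq:list} with $c$ real, for some $\psi$ such that
  $1,\psi,\psi',\psi'',\dots$ span a space of dimension at most three.
  The dimension is at most two if $L$ is solvable. In the third case
  \begin{equation}
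    (S+c)f_S+If_I=f\quad\text{on all of } D.
    \label{eq:euler}
  \end{equation}
\end{lemma}

\begin{proof}
  If $Yz\equiv0$, then $z=z(S)$, and $Xz=-fz'(S)$ shows that $f=f(S)$.

  Otherwise shrink the ball and reparametrize $z$ so that $Yz=1$. Then
  $z=\log(I/h(S))$ for a nonvanishing holomorphic $h$. Writing
  $Xz=\psi(z)$, we obtain
  \[
    f=\psi(z)\,g(z,S),\qquad g(z,S)=\frac{h(S)}{e^{-z}+h'(S)} .
  \]
  Work on a bidisc in the coordinates $(z,S)$ on which $\psi\ne0$. There
  \[
    Y=\pa_z,\qquad X=\psi(z)\,(\pa_z-g\,\pa_S).
  \]
  The action on functions of $z$ maps $L$ onto the algebra generated by
  $\pa_z$ and $\psi\pa_z$. Lemma~\ref{lem:foliation}(a) gives the stated
  dimension bounds. Let $K$ be the kernel of this map.

  We claim that the functions $g(z,\cdot)$, for $z$ in some open set,
  span a finite dimensional space. If $K=0$, the fields $(\ad Y)^jX$ are
  linearly dependent. So $\psi g$ satisfies a linear differential
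  equation in $z$ with constant coefficients, and the claim follows.

  Suppose $K\ne0$. Its elements have the form $v(z,S)\pa_S$. Fixing $z$
  gives a quotient $K_z$ of $K$, of dimension at most three by
  Lemma~\ref{lem:foliation}(a). Choose $z_0$ where the dimension is
  largest, and $v_1,\dots,v_r\in K$ that give a basis there. For $z$ near
  $z_0$ they give a basis of $K_z$, and every element of $K$ is a
  combination of them with coefficients holomorphic in $z$. This applies
  to $[Y,v_i]=\pa_zv_i$. Solving the resulting linear system in $z$
  shows that $K_z=K_{z_0}$ near $z_0$. Next, for $v\in K$,
  \[
    [X,v]=\psi(z)\big(\pa_zv-[g\pa_S,v]\big)\in K ,
  \]
  so $g(z,\cdot)\pa_S$ normalizes $K_{z_0}$. The normalizer has
  dimension at most $r+1$. Indeed, bracketing with a fixed nonzero
  $v\in K_{z_0}$ maps it into $K_{z_0}$ with kernel $\CC v$. This proves
  the claim.

  If $h'$ were not constant, the functions $1/(\zeta+h')$ for distinct
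  $\zeta$ would be linearly independent, contrary to the claim. So $h$
  is constant or proportional to $S+c$. After a translation of $z$,
  these give the second and third forms.

  It remains to return to the real domain. The three cases imply,
  respectively, $f_I=0$, $f_S=0$ and \eqref{eq:euler}, and these
  identities continue analytically to $D$. Unless $f_S\equiv0$, the
  imaginary part of \eqref{eq:euler} shows that $c$ is real. If
  $f_S\equiv0$, then \eqref{eq:euler} gives $f=\alpha I$, which has the
  second form. Finally, $\psi(z)$ equals $f/I$ or
  $f\,(S+c+I)/((S+c)I)$, and $Y$ acts on it as $d/dz$. So the linear
  relations among $1,\psi,\psi',\dots$ continue to $D$ as well.
\end{proof}

\begin{lemma}
  \label{lem:infinite}
  If $f\le C\min(S,I)$, then $L$ is infinite dimensional.
\end{lemma}

\begin{proof}
  Suppose not. Since $((\ad Y)^jX)S=-Y^jf$, the function $f$ satisfies a
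  constant coefficient linear equation in $\log I$. On a small square
  $0<S,I<\delta$ it is therefore a finite sum
  \[
    f=\sum_{k,j}c_{k,j}(S)\,I^k(\log I)^j ,\qquad k\in\CC .
  \]
  Each $c_{k,j}(S)$ is a fixed linear combination of finitely many
  values $f(S,I_i)$, so it is analytic and $O(S)$. As $f\to0$ when
  $I\downarrow0$, every exponent that occurs has positive real part.

  Choose an occurring exponent $k$ with the largest real part, then the
  largest $j$ with $c_{k,j}\not\equiv0$, and put $b=c_{k,j}$. We have
  $X=-f\pa_S+(f/I)Y$, and $k$ is not an exponent of $f/I$. A suitable
  polynomial in $\ad Y$ thus sends $X$ to
  \[
    B=b(S)\,I^k\pa_S\in L .
  \]
  Since $[Y,B]=kB$ with $k\neq0$, the operator $\ad B$ shifts the
  generalized eigenspaces of $\ad Y$, and so is nilpotent. Since $BI=0$,
  for large $n$ we have
  \[
    0=\big((\ad B)^nX\big)I=B^nf=I^{nk}(b\,\pa_S)^nf .
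  \]
  Comparing coefficients gives $(b\,\pa_S)^nb=0$, that is,
  $(b\,\pa_S)^{n+1}S=0$.

  Near a point where $b\ne0$, take a complex coordinate $s$ with
  $d/ds=b\,d/dS$. Then $S=q(s)$ for a nonconstant polynomial $q$, and
  $b=q'(s)$. The resultant in $s$ of $q(s)-S$ and $q'(s)-b(S)$ vanishes
  near that point, hence for all $S\in(0,\delta)$. So for each such $S$
  there is $s\in\CC$ with $q(s)=S$ and $q'(s)=b(S)$. As $S\downarrow0$,
  these $s$ approach the zeros of $q$, and
  $|b(S)|/S=|q'(s)/q(s)|\to\infty$. This contradicts $b=O(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
  By Lemma~\ref{lem:tame}, $L$ is solvable. Lemmas~\ref{lem:foliation}
  and~\ref{lem:forms} give \eqref{eq:list}, with $\psi$ constant or
  $\psi'=k\psi+k'$. Since $\psi$ is real, so are $k$ and $k'$. This
  gives the stated forms of $\psi$.

  For the converse, recall that a scalar linear equation is solved by
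  two quadratures. In the first case $\int dS/f(S)=-\int\lambda\,dt$
  determines $S$, and $I$ then satisfies a linear equation. In the other
  cases let $z$ be the argument of $\psi$. Then
  $\dot z=\lambda\psi(z)-\gamma$, which is a linear equation for $z$ or
  for $e^{-kz}$. The derivative of $S$ in the second case, and of
  $\log|S+c|$ in the third, depends only on $\lambda$ and $z$. One more
  integral completes the solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
  Suppose a cascade solves the model. By Lemmas~\ref{lem:tame}
  and~\ref{lem:infinite}, $L$ is tame and infinite dimensional, so
  Lemmas~\ref{lem:foliation} and~\ref{lem:forms} apply. A positive
  function of one variable cannot satisfy $f\le C\min(S,I)$ on $D$.
  Hence \eqref{eq:euler} holds, and $f/I$ is constant along segments in
  $D$ that lie on lines through $(-c,0)$. If $c\ne0$, one such segment
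  ends at a point $(0,I_*)$ with $I_*>0$. There $f\to0$, which
  contradicts $f>0$. So $c=0$, and
  \[
    f=\frac{SI}{S+I}\,\psi(\log(I/S))
  \]
  with $\psi$ analytic on $\R$ and $0<\psi\le2C$.

  By Lemma~\ref{lem:forms}, $\psi$ is an exponential polynomial. Being
  bounded and real, it is a trigonometric sum whose nonzero frequencies
  come in pairs $\pm k$. The dimension bound allows at most one pair,
  and none for a quadrature formula. Positivity gives $\alpha>|\beta|$.
  This proves necessity in (a) and (b).

  Sufficiency in (a) is \eqref{eq:NC}. For (b), let $z=\log(I/S)$ and
  $\omega=kz+\phi$. Then $\dot\omega=a+b\cos\omega$, where
  $a=k(\lambda\alpha-\gamma)$ and $b=k\lambda\beta$. So $\omega/2$ is
  the polar angle of a nonzero solution of
  \[
    \dot v_1=-\tfrac12(a-b)v_2,\qquad \dot v_2=\tfrac12(a+b)v_1 .
  \]
  This linear system gives $\cos\omega=(v_1^2-v_2^2)/(v_1^2+v_2^2)$, and
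  hence $\psi(z)$. Integrating $\dot z=\lambda\psi-\gamma$ and then
  $\dot S/S=-\lambda\psi/(1+e^{-z})$ completes a cascade. Finally, if
  $\beta\ne0$ in \eqref{eq:periodic}, then $f/I$ has no limit as
  $I\downarrow0$ for any $S$.
\end{proof}

\section{Further Variations}
\label{sec:variations}

We now keep the SIR-NC incidence and let communities interact, as in
\cite{BM}. We treat exact solutions first and approximate ones next.

\subsection{SIR-NC in interacting communities}
\label{sec:network}

Consider $n$ communities with infected fractions $y_i=I_i/(S_i+I_i)$ and
\begin{equation}
  \dot S_i=-S_i\Big(\lambda_i(t)y_i+\sum_{j\ne i}\lambda_{ij}y_j\Big),
  \qquad \dot I_i=-\dot S_i-\gamma_iI_i .
  \label{eq:network}
\end{equation}
The rates $\gamma_i>0$ and $\lambda_{ij}\ge0$ are constant, and all
initial values are positive. Each $\lambda_i$ switches among finitely
many lockdown levels, at least two, and every combination of levels is
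a regime. Draw an edge $j\to i$ when $\lambda_{ij}>0$.

\begin{theorem}
  \label{thm:network}
  If this graph has no directed cycle, a quadrature formula solves
  \eqref{eq:network}. If it has one, no cascade determines even the
  vector $(y_1,\dots,y_n)$ for all schedules.
\end{theorem}

Thus the imported infection solution of \cite{BM} extends to every
network in which infection travels one way, and to no other.

Put $z_i=\log(I_i/S_i)$, $\ell_i=\log(S_i+I_i)$ and
$\sigma(z)=1/(1+e^{-z})$. Then $y_i=\sigma(z_i)$, and
\eqref{eq:network} becomes
\begin{equation}
  \dot z_i=\lambda_i-\gamma_i+\sum_{j\ne i}\lambda_{ij}\,
  \sigma(z_j)(1+e^{-z_i}),\qquad
  \dot\ell_i=-\gamma_i\sigma(z_i).
  \label{eq:logodds}
\end{equation}
Write $\pa_i=\pa/\pa z_i$. We also use the coordinates
$r_i=1+e^{z_i}$, in which
\[
  e^{-z_i}\pa_i=\pa_{r_i},\qquad (1+e^{-z_i})\pa_i=r_i\pa_{r_i}.
\]

\begin{lemma}
  \label{lem:jets}
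  Let $\mathcal G$ be the space of functions $q(\pa)\pa^2(\pa+1)\sigma$,
  where $\pa=d/dz$ and $q$ is a real polynomial. At any real point,
  every finite Taylor jet is attained by an element of $\mathcal G$.
\end{lemma}

\begin{proof}
  Otherwise there is a polynomial $p\ne0$ such that $p(\pa)g$ vanishes at
  that point for all $g\in\mathcal G$. All derivatives of
  $p(\pa)\pa^2(\pa+1)\sigma$ then vanish there. So $\sigma$ satisfies a
  constant coefficient linear equation and is entire. But $\sigma$ has a
  pole at $\pi\sqrt{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
  If there is no cycle, order the communities so that every edge points
  forward. Each equation
  \[
    \dot r_i=(\lambda_i-\gamma_i)(r_i-1)+r_i\sum_{j\ne i}\lambda_{ij}y_j
  \]
  is then scalar and linear, with coefficients already computed. A
  further integral gives $\ell_i$.

  Now suppose there is a cycle, and let $L$ be the Lie algebra of the
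  $z$-equations in \eqref{eq:logodds}. Differences of regimes give
  $\pa_i\in L$ for every $i$, so the hypotheses of Lemma~\ref{lem:tame}
  on the fields hold. Let $G$ be the field of one fixed regime.
  Bracketing with $\pa_i$ differentiates its coefficients. For $i\ne j$,
  apply the operator $-\pa_i\,q(\pa_j)\pa_j^2(\pa_j+1)$ to them. Only
  the two terms involving both $z_i$ and $z_j$ can survive, and
  $\pa_j+1$ kills the one with the factor $e^{-z_j}$. Therefore
  \[
    \lambda_{ij}\,g(z_j)\,\pa_{r_i}\in L\qquad\text{for all }
    g\in\mathcal G .
  \]

  Let $\bar L$ consist of the polynomial fields in $r$ that can be
  matched at the initial point, to any prescribed finite order, by
  elements of $L$. It is a Lie algebra and satisfies every identity of
  $L$. By Lemma~\ref{lem:jets}, it contains $p(r_j)\pa_{r_i}$ for every
  edge $j\to i$ and every polynomial $p$. For distinct $i,j,k$,
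  \[
    [\,p(r_j)\pa_{r_i},\ r_i\pa_{r_k}]=p(r_j)\pa_{r_k}.
  \]
  Following a simple cycle, we find $i\ne j$ such that $\bar L$ contains
  $r_i\pa_{r_j}$ and all $p(r_j)\pa_{r_i}$. As in \eqref{eq:witt}, the
  complexification of $\bar L$ then contains $\W$. So $L$ is not tame,
  and Lemma~\ref{lem:tame} finishes the proof.
\end{proof}

\subsection{Approximate solutions for weak coupling}
\label{sec:order}

Take two communities $a$ and $b$ in \eqref{eq:network}, with
$\lambda_{ab}=\lambda_{ba}=\ep$, and fix any $T>0$. Consider quadrature
formulas whose integrands, initial values and output $H$ are $C^\infty$
jointly in their arguments and in $\ep$, for $\ep$ near $0$. Such a
formula has \emph{order $m$} for a function $\varphi$ of the state if
\[
  H(\ep,t,w(t))-\varphi(x(t))=O(\ep^m)\qquad\text{as }\ep\downarrow0,
\]
for every schedule and every $t\le T$. Here $m$ is an integer, and the
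implied constant may depend on the schedule and on $t$.

\begin{theorem}
  \label{thm:order}
  For every $d\ge2$, the largest order of such a formula of depth $d$ is
  \[
    2^{d-1}\ \text{ for } y_a,\qquad\qquad
    2^{d-1}-1\ \text{ for each of } S_a,\ I_a,\ I_a+I_b .
  \]
  These orders are attained uniformly over schedules and $t\le T$.
\end{theorem}

Written out for a schedule, the first order correction used in
\cite{BM} is one further integral of the uncoupled solution and its
linearization. It has depth three and error $O(\ep^2)$.
Theorem~\ref{thm:order} shows that depth three is necessary for that
accuracy in $S_a$ and $I_a$. It also shows that the same depth can give
$O(\ep^3)$ but not $O(\ep^4)$, however many integrals are used at each
level. In general, order $m\geq1$ for these quantities needs depth
exactly $1+\lceil\log_2(m+1)\rceil$.

\begin{proof}
  Put $M=2^{d-1}$.

  \medskip\noindent\emph{The construction.} The first level computes
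  $\Lambda_i(t)=z_i(0)+\int_0^t(\lambda_i-\gamma_i)\,ds$ for $i=a,b$.
  Let
  \[
    \xi=\big(z_a-\Lambda_a,\ z_b-\Lambda_b,\
    \ep(\ell_a-\ell_a(0)),\ \ep(\ell_b-\ell_b(0))\big).
  \]
  By \eqref{eq:logodds}, $\dot\xi=\ep\,\eta(\Lambda,\xi)$ and $\xi(0)=0$,
  with $\eta$ smooth and independent of $\ep$. Since $\Lambda$ is bounded
  uniformly over schedules, $\xi=O(\ep)$ uniformly, and so are the
  estimates that follow. Let $v$ be the vector of monomials in $\xi$ of
  degree less than $M$, including $1$. Taylor expansion in $\xi$ gives
  $\dot v=\ep A(\Lambda)v+O(\ep^M)$ for a smooth matrix $A$. Hence
  $v=\Phi\,v(0)+O(\ep^M)$, where $\dot\Phi=\ep A(\Lambda)\Phi$ and
  $\Phi(0)=1$.

  We approximate $\Phi$ by a variant of Fer's product \cite{Fer}. Define
  \[
    B_1=\ep A(\Lambda),\qquad Q_j=\int_0^tB_j\,ds,\qquad
    B_{j+1}=(1+Q_j)^{-1}B_jQ_j .
  \]
  By induction $B_j$ and $Q_j$ are $O(\ep^{2^{j-1}})$. If
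  $\dot\Phi_j=B_j\Phi_j$ and $\Phi_j(0)=1$, differentiation shows that
  $\Phi_j=(1+Q_j)\Phi_{j+1}$. Since $\Phi_d=1+O(\ep^M)$,
  \begin{equation}
    v=(1+Q_1)\cdots(1+Q_{d-1})\,v(0)+O(\ep^M).
    \label{eq:fer}
  \end{equation}
  The variables $w_1=\Lambda$ and $w_{j+1}=Q_j/\ep$, $1\le j<d$, form a
  quadrature formula of depth $d$ that is smooth in $\ep$. The entries
  of the product in \eqref{eq:fer} that approximate $\xi$ are $\ep$
  times polynomials in $(\ep,w)$. They give $z_a,z_b$ to order $M$ and,
  after division by $\ep$, they give $\ell_a,\ell_b$ to order $M-1$.
  This yields the stated orders.

  \medskip\noindent\emph{The barrier.} Let a formula of depth $d$ have
  order $m$ for $\varphi$. Let $V_u$ be its fields and $F_u$ those of
  \eqref{eq:logodds}. Run regimes $u_1,\dots,u_k$ for small durations
  $\tau_1,\dots,\tau_k\ge0$. The error is smooth in $(\ep,\tau)$, and its
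  $\ep$-derivatives of order less than $m$ vanish at $\ep=0$.
  Differentiating once in each $\tau_i$ at $\tau=0$ gives
  \begin{equation}
    (V_{u_1}\cdots V_{u_k}H)(\ep,0,w(0))
    -(F_{u_1}\cdots F_{u_k}\varphi)(x_0)=O(\ep^m).
    \label{eq:words}
  \end{equation}

  In the free real Lie algebra on $U$, let $\mathfrak F_0$ be the ideal
  generated by differences of regimes, and let
  $\mathfrak F_{j+1}=[\mathfrak F_j,\mathfrak F_j]$. Write $P(V)$ and
  $P(F)$ for the fields obtained from $P$ by substitution. For
  $P\in\mathfrak F_0$ the field $P(V)$ annihilates $t$. By induction, as
  in Lemma~\ref{lem:tame}, it annihilates $t,w_1,\dots,w_j$ for
  $P\in\mathfrak F_j$. So $P(V)=0$ for $P\in\mathfrak F_d$. Expanding
  $P$ into words and using \eqref{eq:words}, we get
  \begin{equation}
    (P(F)\varphi)(x_0)=O(\ep^m)\qquad\text{for all }P\in\mathfrak F_d .
    \label{eq:test}
  \end{equation}

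  It remains to find suitable $P$. The fields $\pa_a$ and $\pa_b$ come
  from $\mathfrak F_0$, and so do all derivatives in $(z_a,z_b)$ of the
  field $G$ of a fixed regime. Derivatives of order at least two
  therefore come from $\mathfrak F_1$. Apply $q(\pa_a)\pa_a^2(\pa_a+1)$
  to $G$, and then apply $-\pa_b$ to the result. This gives
  \[
    g(z_a)\big(\ep\,r_b\pa_{r_b}-\gamma_a\pa_{\ell_a}\big)
    \qquad\text{and}\qquad \ep\,g(z_a)\,\pa_{r_b},
    \qquad g\in\mathcal G .
  \]
  The same holds with $a$ and $b$ exchanged. By Lemma~\ref{lem:jets}, $g$
  can match $1$ or $1+e^z$ to any finite order at the initial value. So
  there are elements of $\mathfrak F_1$, independent of $\ep$, whose
  fields have the same $d$-jets at $x_0$ as
  \begin{align*}
    E_1^+&=\ep\,r_a\pa_{r_b}, &
    J_1&=\ep\,(r_a\pa_{r_a}-r_b\pa_{r_b})
         +\gamma_a\pa_{\ell_a}-\gamma_b\pa_{\ell_b},\\
    E_1^-&=\ep\,r_b\pa_{r_a}, &
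    Z_1&=r_a\big(\ep\,r_b\pa_{r_b}-\gamma_a\pa_{\ell_a}\big).
  \end{align*}
  Define
  \[
    E^\pm_{j+1}=\pm\tfrac12[J_j,E^\pm_j],\qquad
    J_{j+1}=[E_j^+,E_j^-],\qquad Z_{j+1}=[J_j,Z_j].
  \]
  Each step uses one derivative. Hence the values of $E_d^-$ and $Z_d$ at
  $x_0$ are those of fields $P(F)$ with $P\in\mathfrak F_d$.

  The fields $\pa_{\ell_a}$ and $\pa_{\ell_b}$ commute with everything
  here. The fields $r_a\pa_{r_b}$, $r_b\pa_{r_a}$ and
  $J=r_a\pa_{r_a}-r_b\pa_{r_b}$ form a standard $\mathfrak{sl}_2$
  triple, and $[J,Z_1]=Z_1$. By induction $J_j=\ep^{2^{j-1}}J$ for
  $j\ge2$, and
  \[
    E_d^-=\ep^{M}r_b\pa_{r_a},\qquad
    Z_d=\ep^{1+2+\dots+2^{d-2}}Z_1=\ep^{M-1}Z_1 .
  \]
  For $\varphi=y_a=1-1/r_a$ we have $E_d^-\varphi=\ep^Mr_b/r_a^2$, so
  \eqref{eq:test} forces $m\le M$. For $\varphi=S_a$, $I_a$ or $I_a+I_b$
  we have $\pa_{\ell_a}\varphi>0$ and
  $Z_d\varphi=-\gamma_a\ep^{M-1}\pa_{\ell_a}\varphi+O(\ep^M)$, so
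  $m\le M-1$.
\end{proof}

\section{Discussion and Conclusions}

Among models with positive analytic incidence and bounded per capita
rates, solvability by quadratures for all schedules characterizes
SIR-NC. Linear differential equations add only the oscillating family
\eqref{eq:periodic}, whose other members have no reproduction number.
With independent lockdowns, exact solvability survives one-way
interaction between communities and is lost on any cycle. For two weakly
coupled communities, each level of integration roughly doubles the
attainable order.

These results concern finite formulas that hold for all schedules. They
do not exclude closed forms for constant rates or for particular
schedules, nor infinite series. Two questions remain open. The first is
to list all incidences solvable by cascades without the bound
$f\le C\min(S,I)$. The list must include $f=\sqrt{SI}$, which is linear
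in $(\sqrt S,\sqrt I)$. The second is whether
Theorems~\ref{thm:network} and~\ref{thm:order} persist, for dissimilar
communities, when a single lockdown decision applies to all of them.

\begin{thebibliography}{99}

\bibitem{BBG} A. Ballesteros, A. Blasco and I. Gutierrez-Sagredo,
  \emph{Exact closed-form solution of a modified SIR model},
  arXiv:2007.16069, 2020.

\bibitem{BST} M. Bohner, S. Streipert and D. F. M. Torres, \emph{Exact
  solution to a dynamic SIR model}, Nonlinear Anal. Hybrid Syst., 32
  (2019), pp.~228--238.

\bibitem{BM} V. S. Borkar and D. Manjunath, \emph{Revisiting SIR in the
  age of COVID-19: Explicit solutions and control problems},
  arXiv:2010.06445, 2020.

\bibitem{CFH} R. Campoamor-Stursberg, E. Fern\'andez-Saiz and F. J.
  Herranz, \emph{Exact solutions and superposition rules for Hamiltonian
  systems generalizing time-dependent SIS epidemic models with
  stochastic fluctuations}, arXiv:2304.08843, 2023.

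\bibitem{Fer} F. Fer, \emph{R\'esolution de l'\'equation matricielle
  $dU/dt=pU$ par produit infini d'exponentielles matricielles}, Bull.
  Cl. Sci. Acad. Roy. Belg., 44 (1958), pp.~818--829.

\bibitem{Gleissner} W. Gleissner, \emph{The spread of epidemics}, Appl.
  Math. Comput., 27 (1988), pp.~167--171.

\bibitem{HLM} T. Harko, F. S. N. Lobo and M. K. Mak, \emph{Exact
  analytical solutions of the Susceptible-Infected-Recovered (SIR)
  epidemic model and of the SIR model with equal death and birth rates},
  arXiv:1403.2160, 2014.

\bibitem{Heo} G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman and B. L.
  Sabatini, \emph{Why depth matters in parallelizable sequence models: A
  Lie algebraic view}, arXiv:2603.05573, 2026.

\bibitem{KM} W. O. Kermack and A. G. McKendrick, \emph{A contribution to
  the mathematical theory of epidemics}, Proc. Roy. Soc. London A, 115
  (1927), pp.~700--721.

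\bibitem{Krener74} A. J. Krener, \emph{A generalization of Chow's
  theorem and the bang-bang theorem to nonlinear control problems}, SIAM
  J. Control, 12 (1974), pp.~43--52.

\bibitem{Krener77} A. J. Krener, \emph{A decomposition theory for
  differentiable systems}, SIAM J. Control Optim., 15 (1977),
  pp.~813--829.

\bibitem{KS} M. Kr\"oger and R. Schlickeiser, \emph{Analytical solution
  of the SIR-model for the temporal evolution of epidemics. Part A:
  time-independent reproduction factor}, J. Phys. A, 53 (2020), 505601.

\bibitem{Lie} S. Lie, \emph{Theorie der Transformationsgruppen I}, Math.
  Ann., 16 (1880), pp.~441--528.

\bibitem{Prodanov} D. Prodanov, \emph{Analytical parameter estimation of
  the SIR epidemic model. Applications to the COVID-19 pandemic},
  arXiv:2010.07000, 2020.

\bibitem{Razmyslov} Yu. P. Razmyslov, \emph{Identities of Algebras and
  Their Representations}, American Mathematical Society, 1994.

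\bibitem{SK} R. Schlickeiser and M. Kr\"oger, \emph{Analytical solution
  of the Susceptible-Infected-Recovered/Removed model for the
  not-too-late temporal evolution of epidemics for general
  time-dependent recovery and infection rates}, COVID, 3 (2023).

\bibitem{WN} J. Wei and E. Norman, \emph{Lie algebraic solution of
  linear differential equations}, J. Math. Phys., 4 (1963),
  pp.~575--581.

\bibitem{Yagasaki} K. Yagasaki, \emph{Nonintegrability of the SEIR
  epidemic model}, arXiv:2203.10513, 2022.

\end{thebibliography}

\end{document}
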